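# Counting Scope Experts: A Sharp Threshold for Sparse Gating over SGC Depths

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of scope experts trains one graph neural network for each depth $0,\dots,L$ and combines them with a gate. We determine how many of these depths a gate must read, in the worst case, when the experts are simplified graph convolutions (SGC). Consider undirected $d$-regular graphs with fixed $d\ge3$, class-conditional Gaussian features, and mixtures with Lipschitz sensitivity $B$ in the normalized aggregated features. For $\ln L\ll\ln B\ll L$, the answer is

$$(1+o(1))\,\frac2\pi\sqrt{L\,\ln B\,\ln\frac{d^2}{4(d-1)}} .$$

Above this number, one set of depths, chosen without labels, matches the margin loss of every such mixture. Below it, we construct an instance, with one subgroup bit per node revealed to the gate, where dense gating is almost perfect while no adaptive Top-$K$ rule asymptotically beats a classifier that ignores the graph. For $B=L^p$ with fixed $p\ge6$, the answer is $\Theta(\sqrt{L\ln L})$. A square-root upper bound also holds for arbitrary undirected graphs and features, with a constant set by how fast propagation shrinks the features. Directed graphs can require $\Omega(L)$ depths.

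## 1 Introduction

The depth of a graph neural network (GNN) fixes its *scope*, the neighborhood that it can see. Different nodes can favor different scopes. Deng, Zhou, Kannan and Prasanna [1] exploit this in Moscat, which trains $L+1$ experts of depths $0,\dots,L$ independently and then fits a gate to their outputs.

Moscat consults every expert at every node, and its experiments give conflicting signals on whether this is necessary. SGC experts make strongly overlapping predictions [1, Appendix G], which suggests that most could be removed. Yet Top-$K$ gating, which consults only $K$ experts, often loses accuracy [1, Appendix E]. The authors also suggest adding scopes as a route to further gains. This raises a question: *how sparse can a gate over $L+1$ scopes be made without losing accuracy?*

Existing theory does not settle it. Consecutive aggregated features are known to align eventually [2], but this does not count the distinct ones. The matrix $[x,Px,\dots,P^Lx]$ has numerical rank $O(\log L\log(1/\varepsilon))$ for symmetric $P$ [3]. That estimate measures error against the norm of the whole matrix, so it can discard a deep column entirely. An independently trained expert rescales its own input, so each column must be approximated relative to its own size. If the columns shrink exponentially, the estimate then exceeds $L$.

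We answer the question for SGC, the architecture analyzed theoretically in [1]. Our contributions are as follows.

**A compression bound.** On any undirected graph, about $\frac{2\sqrt2}{\pi}\sqrt{\tau L\ln(1/\varepsilon)}$ depths reconstruct all the others to relative error $\varepsilon$, when $\ln L\ll\ln(1/\varepsilon)\ll L$. Here $\tau>0$ is a fixed bound on the exponential rate at which propagation shrinks the features. Theorem 3.1 gives the non-asymptotic form.

**A sharp threshold.** The constant is optimal for every degree $d\ge3$. On a worst-case instance with a revealed subgroup bit, one more depth raises the best achievable accuracy from that of a graph-free classifier to $1-o(1)$ (Theorem 3.3).

**Separations for plain averaging.** With labels defined from the features and a latent field, matching an average of independently fitted linear experts can require $\Omega(\sqrt L)$ depths on undirected graphs. On directed graphs it can require $\Omega(L)$ (Theorem 4.1).

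## 2 Preliminaries

Let $\mathcal G$ be a finite graph without isolated nodes, undirected unless stated otherwise. It has labels $y_v\in\{\pm1\}$ and features $X\in\mathbb R^{|\mathcal V|\times F}$, which may be random with finite second moments. The propagation matrix $P$ is either the mean aggregator $D^{-1}A$ or the symmetrically normalized adjacency matrix. The test node $v$ is drawn proportionally to degree in the first case and uniformly in the second.

Write $\|Z\|^2=\mathbb E|Z_v|^2$, where $|\cdot|$ is the Euclidean norm and the expectation covers both $v$ and the data. Then $P$ is a self-adjoint contraction. We use $\Phi$ for the standard normal distribution function. Related work is in Appendix A.

**Scope experts.** The SGC expert [4] of depth $\ell$ applies a head, such as an MLP, to row $v$ of

$$H_\ell=P^\ell X/\|P^\ell X\| .$$

**Dense mixtures.** The heads and the gate together compute a score $\phi(H_0(v),\dots,H_L(v);b_v)$. Here $b_v$ is side information, such as a structural encoding or a subgroup index. The mixture has *sensitivity* $B$ if

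$$|\phi(h;b)-\phi(h';b)|\le\sum_\ell B_\ell|h_\ell-h'_\ell|\quad\text{for all }h,h',b,\qquad \sum_\ell B_\ell\le B .$$

Roughly, $\log_2B$ is the number of bits of precision with which it reads its inputs. Its margin loss is $\mathcal L^1(\phi)=\Pr(y_v\phi\le1)$.

**Top-$K$ predictors.** Such a predictor knows $\mathcal G$, $v$, $b_v$ and the data distribution. It selects at most $K$ depths, each depending on what it has seen so far, and observes $H_\ell(v)$ exactly at those depths. It then predicts by any measurable rule, with no limit on sensitivity. It may be randomized or trained on independent copies of the data. Like a dense mixture, it sees nothing else of the test realization.

## 3 Understanding Redundancy across Scope Experts

### 3.1 Why Should Most Depths Be Redundant?

Put $n_\ell=\|P^\ell X\|$. Self-adjointness gives the standard identity $\langle H_{\ell-1},H_{\ell+1}\rangle=n_\ell^2/(n_{\ell-1}n_{\ell+1})$. The product of these numbers telescopes and is at least $n_1/n_0$. Since $1-x\le-\ln x$,

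$$\sum_{\ell=1}^{L-1}\|H_{\ell+1}-H_{\ell-1}\|^2\le2\ln\frac{\|X\|}{\|PX\|}.$$

By Cauchy–Schwarz, the even depths and the odd depths each trace a path of length $O(\sqrt L)$ when the right side is bounded. This explains the square root. However, a gate can subtract two similar experts and amplify the difference, so counting the depths it can use takes a finer argument.

### 3.2 A Compression Bound for Arbitrary Features

**Theorem 3.1 (Scope compression).** *Let $L\ge2$, $0<\varepsilon<1$, $\tau\ge0$ and $M\ge1$. Suppose that*

$$\|P^\ell X\|\ge M^{-1}e^{-\tau\ell}\|X\|>0\qquad(0\le\ell\le L).\tag{1}$$

*Put $\eta=\ln(50ML^4/\varepsilon)$. There are a set $S\subseteq\{0,\dots,L\}$ and coefficients $c_{\ell s}\in[-1,1]$ such that*

$$|S|\le\frac{2\sqrt2}{\pi}\sqrt{\tau L\eta}+9(L\eta^2)^{1/3},\qquad \max_{0\le \ell\le L}\Big\|H_\ell-\sum_{s\in S}c_{\ell s}H_s\Big\|\le\varepsilon .$$

If $PX\ne0$, Jensen's inequality gives (1) with $M=1$ and $\tau=\ln(\|X\|/\|PX\|)$. No spectral gap is needed, and the bound does not otherwise involve $|\mathcal V|$ or $F$. The conclusion depends only on the Gram matrix of the $H_\ell$, so $S$ can be chosen without labels.

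### 3.3 A Sharp Threshold for Top-$K$ Gating

We now use the feature model of [1], while leaving the arrangement of labels arbitrary.

**Assumption 3.2 (Regular graph with Gaussian features).** The graph is $d$-regular and $P=A/d$. Given all labels and side information, the features are independent, with $X_v\sim\mathcal N(\boldsymbol\mu_{y_v},I)$ and $|\boldsymbol\mu_{\pm1}|\le\mu$.

Define

$$\rho=\frac{2\sqrt{d-1}}d,\qquad\tau_d=\ln\frac1\rho,\qquad K^*(B)=\frac{2\sqrt2}\pi\sqrt{\tau_d\,L\ln B}.$$

**Theorem 3.3 (Top-$K$ threshold).** *Fix $d\ge3$ and $\mu>0$. Let $L\to\infty$, with $B\ge L^6$ and $\ln B=o(L)$.*

*(a) Every instance of Assumption 3.2 has a set $S$ of at most $(1+o(1))K^*(BL^7)$ depths with the following property. For every mixture $\phi$ of sensitivity $B$, some predictor reading only the depths in $S$ has error at most $\mathcal L^1(\phi)+L^{-2}$.*

*(b) There are an instance of Assumption 3.2, with $X_v\sim\mathcal N(\mu y_v,1)$ and $b_v\in\{\pm1\}$, and an integer $k=(1+o(1))K^*(B/L^5)$ such that:*

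- *a mixture of sensitivity $B$ that reads $k$ depths has $\mathcal L^1(\phi)=o(1)$;*
- *every Top-$(k-1)$ predictor has accuracy at most $\Phi(\mu)+O(L^{-1/2})$.*

Proofs are in Appendix B. Three consequences follow.

**(1) The constant is exact.** If $\ln B/\ln L\to\infty$, both counts are $(1+o(1))K^*(B)$, which is the formula in the abstract. In particular, the constant $2\sqrt2/\pi$ in Theorem 3.1 cannot be lowered. For $B=L^p$ with fixed $p\ge6$, both counts are $\Theta(\sqrt{L\ln L})$.

**(2) Routing does not help in the worst case.** The upper bound uses the same depths at every node. The lower bound allows adaptive choices at each node.

**(3) The whole benefit of the graph can be lost.** The rule $\operatorname{sign}X_v$ already has accuracy $\Phi(\mu)$.

## 4 The Hard Instance

We plant many signals whose amplitudes and eigenvalues make them dominate one after another as the depth grows. They are packed as tightly as sensitivity $B$ can resolve.

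### 4.1 The Construction

Let $d,L,B$ be as in Theorem 3.3, and let $c\in(0,1]$ satisfy $cL\to\infty$.

**Depths and eigenvalues.** Set

$$\ell_0=2\lceil\sqrt{L\ln B}\rceil,\qquad a=2\lceil\sqrt{cL/(2\tau_d)}\rceil,\qquad\lambda_0=\rho B^{2/\ell_0},$$

$$\ell_i=\ell_0+ai,\qquad\lambda_j=\lambda_0e^{2cj/a}.$$

Every $\ell_i$ is even. Let $m$ be the largest integer with $\ell_m+1\le L$ and $\lambda_m\le1$. Since $\ell_0=o(L)$, $\lambda_0\to\rho$ and $a\sim\sqrt{2cL/\tau_d}$, both constraints give

$$m=(1+o(1))\sqrt{\tau_dL/(2c)}=o(L).\tag{2}$$

**Amplitudes.** For $1\le i,j\le m$, let

$$w_j=L^{-4}(\lambda_0/\lambda_j)^{\ell_0}e^{-cj^2},\qquad\sigma_i=L^{-4}\lambda_0^{\ell_i}e^{ci^2},\qquad T_{ij}=e^{-c(i-j)^2}.$$

Substitution gives

$$w_j\lambda_j^{\ell_i}=\sigma_iT_{ij},\qquad w_j\le L^{-4},\qquad\sigma_i\ge L^{-4}B^2\rho^{\ell_i}.\tag{3}$$

**Graph.** Lemma B.3 supplies a connected $d$-regular graph of girth greater than $2L$, together with complex eigenvectors $\psi_j^\pm$ whose entries all have modulus one. Their eigenvalues are $\pm\lambda_j'$, where $\lambda'_j\in[0,1]$ is as close to $\lambda_j$ as we wish. We always require $|\lambda_j'-\lambda_j|\le\rho^L$.

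**Planted field.** Take independent complex numbers $\gamma_j^\pm$ with independent standard normal real and imaginary parts. Put

$$z_j^\pm=\operatorname{Re}(\gamma_j^\pm\psi_j^\pm),\qquad g_j^0=\frac{z_j^++z_j^-}{\sqrt2},\qquad g_j^1=\frac{z_j^+-z_j^-}{\sqrt2},\qquad\xi=\sum_{j=1}^mw_jg_j^0 .$$

At each node, $g(v)=(g^0(v),g^1(v))$ is a standard Gaussian vector in $\mathbb R^{2m}$. Moreover,

$$P^\ell\xi=\sum_jw_j(\lambda_j')^\ell\,g_j^{\,\ell\bmod2}.\tag{4}$$

Thus each depth gives one linear measurement of $g(v)$.

**Labels and subgroups.** Let $\mathcal E$ be the event $\max_u|\xi_u|\le L^{-2}$, and put $\bar\xi=\xi\mathbf 1_{\mathcal E}$. Take $U_u$ uniform on $[-1,1]$ and $N_u\sim\mathcal N(0,1)$, independent of each other and of the $\gamma_j^\pm$. Define

$$y_u=\operatorname{sign}(U_u+\bar\xi_u),\quad X_u=\mu y_u+N_u,\quad s_u=\operatorname{sign}\cos(L|g(u)|^2),\quad b_u=y_us_u.\tag{5}$$

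Assumption 3.2 holds. The bit $b_u$ divides the nodes into two subgroups, according to whether the label agrees with the context sign $s_u$. It is revealed to dense and sparse gates alike. A gate that recovers $g(v)$ learns $y_v$, while a gate that misses one direction of $g(v)$ learns almost nothing about $s_v$.

### 4.2 Case Study: Is an Unusual Gate Responsible?

The exact constant uses an oscillating gate and a label-dependent subgroup bit. The order $\sqrt L$ needs neither, if we give up class-conditional features. For scalar features, the *least-squares expert* of depth $\ell$ is $\mathbb E[y_vH_\ell(v)]\,H_\ell$. This is the population fit obtained without reference to any other expert.

**Theorem 4.1 (Mean ensembles).** *The following instances have no side information.*

*(a) Fix $d\ge3$ and take $c=1$ and $B=L^6$, so that $m=\Theta(\sqrt L)$. Let $X=\xi+N$ and $y_v=\operatorname{sign}\sum_j(-1)^jg_j^0(v)$. The graph can be chosen so that the average of the least-squares experts at depths $\ell_1,\dots,\ell_m$ has accuracy $1-o(1)$, while every Top-$K$ predictor has accuracy at most $\frac12+3\sqrt{K/m}$.*

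*(b) On a directed cycle with more than $L$ nodes, let $(PX)_v=X_{v+1}$. Take independent standard normal features and $y_v=\operatorname{sign}\sum_{\ell=0}^LX_{v+\ell}$. The average of all least-squares experts has accuracy one, while every Top-$K$ predictor has accuracy at most $\frac12+\sqrt{K/(L+1)}$.*

### 4.3 Discussion and Analysis

**What compression saves.** Theorem 3.1 reduces the number of aggregated feature matrices that are stored and read. It does not reduce the maximum depth, and nonlinear heads must still be evaluated on the reconstructed inputs.

With linear heads $H_\ell W_\ell$, trained experts can be deleted outright. Put $\varepsilon'=\varepsilon\max_\ell\|W_\ell\|_{\rm op}$. Every logit column is within $\varepsilon'$ of a common space of dimension at most $F|S|$. By Lemma B.2, the logits of at most $F|S|$ experts reconstruct every other logit column to error $(1+F|S|)\varepsilon'$.

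**Logit augmentation.** Moscat also propagates each expert's logits for up to $L$ hops. For linear heads, the results are linear functions of $H_0,\dots,H_{2L}$, so the upper bounds apply with $2L$ in place of $L$.

**Limitations.** The bounds are informative only for large $L$, and give no saving at the value $L=6$ mostly used in [1]. The hard graphs are exponentially large and are not typical samples of a block model. The mixture in Theorem 3.3(b) is constructed, and we do not claim that training finds it. The upper bounds do not cover nonlinear message passing.

## 5 Conclusion

On undirected regular graphs with Gaussian features, dense gating over $L+1$ SGC depths can be reduced to about $K^*(B)$ depths when $\ln L\ll\ln B\ll L$. In the worst case, no adaptive routing rule can reduce it further. Self-adjoint propagation is essential to this saving, which can disappear on directed graphs.

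## References

[1] G. Deng, H. Zhou, R. Kannan, V. Prasanna. Mixture of scope experts at test: Generalizing deeper graph neural networks with shallow variants. NeurIPS 2025. arXiv:2409.06998.

[2] K. Huang, Y. G. Wang, M. Li, P. Liò. How universal polynomial bases enhance spectral graph neural networks. ICML 2024. arXiv:2405.12474.

[3] B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. SIAM J. Matrix Anal. Appl., 2017. arXiv:1609.09494.

[4] F. Wu et al. Simplifying graph convolutional networks. ICML 2019.

[5] H. Wang et al. Graph mixture of experts: Learning on large-scale graphs with explicit diversity modeling. NeurIPS 2023.

[6] Z. Yue, Z. Zhang. Gate the filter, not the message: Node-channel mixtures for pre-propagation GNNs. arXiv:2606.01660.

[7] A. Baranwal. The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy. arXiv:2607.16676.

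[8] M. Kapralov, C. Musco, K. Sheth. Sublinear time low-rank approximation of Hankel matrices. arXiv:2511.21418.

[9] D. J. Newman, T. J. Rivlin. Approximation of monomials by lower degree polynomials. Aequationes Math., 1976.

[10] S. D. Fisher, C. A. Micchelli. The $n$-width of sets of analytic functions. Duke Math. J., 1980.

[11] I. I. Hirschman. A convexity theorem for certain groups of transformations. J. Analyse Math., 1953.

[12] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. J. Comput. Syst. Sci., 2008.

[13] B. J. C. Baxter. Norm estimates for inverses of Toeplitz distance matrices. J. Approx. Theory, 1994.

[14] H. Kesten. Symmetric random walks on groups. Trans. Amer. Math. Soc., 1959.

## A Related Work

### A.1 Graph mixtures and the value of depth

GMoE [5] routes nodes sparsely to experts with different scopes. Moscat [1] gates independently trained experts densely, and FilterMoE [6] mixes filters over precomputed features. Baranwal [7] studies how deep a message-passing classifier should be on sparse block models. We fix the maximum depth and count how many of the available depths must be read. Huang et al. [2] study the asymptotic alignment of consecutive hops and respond by changing the basis.

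### A.2 Low-rank structure of matrix powers

The closest result we know is that of Beckermann and Townsend [3], discussed in Section 1. Kapralov, Musco and Sheth [8] give a logarithmic lower bound on the approximate rank of positive semidefinite Hankel matrices, using well-separated exponentials. Newman and Rivlin [9] approximate $x^L$ on $[-1,1]$ to absolute error $\varepsilon$ with degree $O(\sqrt{L\log(1/\varepsilon)})$. To control $H_L$ directly through [3] or [9], one needs tolerance $\varepsilon e^{-\tau L}$, and neither bound is then sublinear in $L$.

### A.3 Sources of the techniques

Bounding widths by dividing out a Blaschke product is classical [10]. Our addition is to place the zeros according to the curvature of $t\mapsto\ln\||P|^tX\|$, which gives relative error with the optimal constant. Lemma B.2 is the barycentric spanner argument [12]. The Toeplitz estimate in Lemma B.4 is standard in Gaussian interpolation [13].

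## B Proof

Implied constants may depend on $d$ and $\mu$. In asymptotic statements, $L$ is sufficiently large.

### B.1 Upper bounds

**Lemma B.1.** *Let $\tau,L>0$ and $\eta\ge1$. Let $u(t)=\sum_je^{-tx_j}f_j$ be a finite sum, where $x_j\in[0,\tau]$ and the $f_j$ are nonzero orthogonal vectors in a real Hilbert space. There is a subspace $\mathcal U$ with*

$$\dim\mathcal U\le\frac{\sqrt2}\pi\sqrt{\tau L\eta}+3\eta,\qquad\operatorname{dist}(u(t),\mathcal U)\le6\eta(1+\tau L)e^{-\eta}\|u(t)\|\quad(0\le t\le L).$$

*Proof.* Let $\alpha(t)=\ln\|u(t)\|$. Give $x_j$ probability proportional to $e^{-2tx_j}\|f_j\|^2$. Then $-\alpha'(t)$ is the mean of this distribution and $\alpha''(t)$ is twice its variance. Hence

$$0\le\alpha''\le\tau^2/2,\qquad\int_{\mathbb R}\alpha''\le\tau .$$

*Step 1: reduction to a potential inequality.* Let $\mathcal Z$ be a finite multiset of reals, to be chosen below. Let $\mathcal U$ be spanned by $u(s),\dots,u^{(n-1)}(s)$ for each $s\in\mathcal Z$ of multiplicity $n$. For a unit vector $h\perp\mathcal U$, the entire function

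$$\Psi(z)=\sum_je^{-zx_j}\langle f_j,h\rangle$$

vanishes on $\mathcal Z$, with multiplicity. Cauchy–Schwarz and Bessel's inequality give $|\Psi(z)|\le e^{\alpha(\operatorname{Re}z)}$. It suffices to bound $|\Psi(t)|$ for $t\in[0,L]\setminus\mathcal Z$.

Put $Y=\sqrt{2\eta L/\tau}$ and

$$Q(t)=\frac1{2Y}\operatorname{sech}\frac{\pi t}{2Y},\qquad G_Y(t)=\ln\coth\frac{\pi|t|}{4Y}=2\sum_{n=1,3,\dots}\frac{e^{-n\pi|t|/(2Y)}}n .$$

We use Hirschman's three-lines inequality [11]. It states that if $f$ is analytic on $|\operatorname{Im}z|\le Y$ and grows at most exponentially, then for real $t$,

$$\ln|f(t)|\le\int Q(t-s)\ln\max_\pm|f(s\pm iY)|\,ds .$$

The function $\tanh\frac{\pi(z-s)}{4Y}$ has no pole in this strip, has a single zero there, at $s$, and has modulus one on the boundary. Divide $\Psi$ by these factors for $s\in\mathcal Z$ and apply the inequality. We obtain

$$\ln|\Psi(t)|\le(Q*\alpha)(t)-\sum_{s\in\mathcal Z}G_Y(t-s).\tag{6}$$

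*Step 2: curvature as a potential.* The Fourier transforms are $\hat Q(\omega)=\operatorname{sech}(Y\omega)$ and $\hat G_Y(\omega)=\pi\tanh(Y\omega)/\omega$. The second follows from the series for $G_Y$ and the partial fraction expansion of $\tanh$. In particular, $\int G_Y=\pi Y$.

Since $1-\operatorname{sech}x=\tanh x\tanh(x/2)$, we have

$$(\pi^{-2}G_Y*G_{Y/2})''=Q-\delta_0$$

as distributions. The kernels decay exponentially, while $\alpha$ grows at most linearly and has bounded first and second derivatives. We may therefore convolve with $\alpha$:

$$Q*\alpha-\alpha=G_Y*\nu_1,\qquad\nu_1:=\pi^{-2}G_{Y/2}*\alpha''.\tag{7}$$

Here $0\le\nu_1\le Y\tau^2/(4\pi)$ and $\int\nu_1\le Y\tau/(2\pi)$.

Let $\nu_0=\frac\eta{\pi Y}\mathbf 1_{[0,L]}$ and $\nu=\nu_0+\nu_1$. By the choice of $Y$,

$$\int\nu\le\frac{\eta L}{\pi Y}+\frac{Y\tau}{2\pi}=\frac{\sqrt2}\pi\sqrt{\tau L\eta},\qquad\nu\le\bar\nu:=\frac{\eta(2+\tau L)}{2\pi Y}.$$

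*Step 3: placing the zeros.* Cut $\mathbb R$ into intervals of $\nu$-mass at most one, using a set $\mathcal Z_0$ of at most $\int\nu$ points. Form $\mathcal Z$ by adding $\lceil2\eta/\pi^2\rceil$ copies each of $0$ and $L$. This gives the claimed dimension.

Fix $t\in[0,L]\setminus\mathcal Z$. The kernel $G_Y$ decreases with distance from the origin. An interval not containing $t$ therefore contributes at most $G_Y(t-s)$ to $(G_Y*\nu)(t)$, where $s$ is its endpoint nearest to $t$. These endpoints are distinct.

The interval containing $t$ has mass at most one and density at most $\bar\nu$. Its contribution is thus at most the average of $G_Y$ over $[0,1/(2\bar\nu)]$. Using $\coth x\le1+1/x$, this average is at most

$$1+\ln(1+8Y\bar\nu/\pi)\le1+\ln\big(1+\eta(1+\tau L)\big)\le\ln\big(6\eta(1+\tau L)\big).$$

Hence

$$\sum_{s\in\mathcal Z_0}G_Y(t-s)\ge(G_Y*\nu)(t)-\ln\big(6\eta(1+\tau L)\big).$$

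The series for $G_Y$ also gives $\int_t^\infty G_Y\le\frac{2Y}\pi G_Y(t)$, so

$$(G_Y*\nu_0)(t)\ge\eta-\frac{2\eta}{\pi^2}\big(G_Y(t)+G_Y(L-t)\big).$$

The added copies of $0$ and $L$ compensate for the subtracted term. Therefore

$$\sum_{s\in\mathcal Z}G_Y(t-s)\ge(G_Y*\nu_1)(t)+\eta-\ln\big(6\eta(1+\tau L)\big).$$

Combining this with (6) and (7) proves the lemma. ∎

**Lemma B.2.** *Suppose finitely many vectors $u_\ell$ lie within $\delta$ of a subspace of dimension $n$. There is an index set $S$ with $|S|\le n$ such that each $u_\ell$ is within $(1+|S|)\delta$ of a combination of $(u_s)_{s\in S}$ with coefficients in $[-1,1]$.*

*Proof.* Project the vectors onto the subspace. Among the projections, choose a basis of their span that has maximum volume. By Cramer's rule, every projection has coefficients in $[-1,1]$ in this basis. Use the same coefficients for the original vectors and apply the triangle inequality. ∎

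**Proof for Theorem 3.1.** Note that $\eta>6$. If $\eta>L$ or $\tau>L$, the bound allows $S=\{0,\dots,L\}$. Otherwise, put

$$r=(L\eta^2)^{1/3}\in[\eta,L],\qquad\tau'=\tau+\eta/r\le L+1 .$$

Decompose $X=X_++X_-+X_0$ according to whether the eigenvalue of $P$ is at least $e^{-\tau'}$, at most $-e^{-\tau'}$, or strictly in between. For $r\le\ell\le L$, condition (1) gives

$$\|P^\ell X_0\|\le e^{-\tau'\ell}\|X\|\le Me^{-\eta}\|P^\ell X\| .$$

Apply Lemma B.1, with $\tau'$, to each of $|P|^tX_+$ and $|P|^tX_-$. This gives subspaces $\mathcal U_\pm$, which we take to be zero if $X_\pm=0$. We have $P^\ell X_\pm=(\pm1)^\ell|P|^\ell X_\pm$ and $6\eta(1+\tau'L)\le12L^3$. Thus every $H_\ell$ is within $(M+24L^3)e^{-\eta}\le25ML^3e^{-\eta}$ of

$$\mathcal U=\mathcal U_++\mathcal U_-+\operatorname{span}\{H_\ell:\ell<r\}.$$

Since $\sqrt{\tau'L\eta}\le\sqrt{\tau L\eta}+r$,

$$\dim\mathcal U\le\frac{2\sqrt2}\pi\big(\sqrt{\tau L\eta}+r\big)+6\eta+r+1\le\frac{2\sqrt2}\pi\sqrt{\tau L\eta}+9r .$$

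Lemma B.2 now gives $S$, with error at most $(L+2)\cdot25ML^3e^{-\eta}\le\varepsilon$. ∎

**Proof for Theorem 3.3(a).** At each node, the number of closed walks of length $2\ell$ is at least the number in the $d$-regular tree. That number is at least $(d-1)^\ell$ times the $\ell$-th Catalan number, and hence at least $4^\ell(d-1)^\ell/(2(\ell+1)^2)$. The feature noise is independent of the means, so

$$\|P^\ell X\|^2\ge\frac{F\rho^{2\ell}}{2(L+1)^2},\qquad\|X\|^2\le F(1+\mu^2).$$

Thus (1) holds with $\tau=\tau_d$ and $M=\sqrt{2(1+\mu^2)}\,(L+1)$.

Apply Theorem 3.1 with $\varepsilon=1/(BL)$. Then $\eta\le\ln(BL^7)=o(L)$, so $(L\eta^2)^{1/3}=o(\sqrt{L\eta})$ and $S$ has the required size.

Let $\hat\phi$ evaluate $\phi$ on the reconstructions $\sum_sc_{\ell s}H_s(v)$. Minkowski's inequality gives $\|\hat\phi-\phi\|\le B\varepsilon=1/L$. Hence $\Pr(|\hat\phi-\phi|\ge1)\le L^{-2}$. Outside this event, $y_v\phi>1$ implies $y_v\hat\phi>0$. ∎

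### B.2 Properties of the construction

**Lemma B.3.** *For any $\lambda_1,\dots,\lambda_m\in[\rho,1]$ and any positive tolerance for $|\lambda_j'-\lambda_j|$, the graph and eigenvectors described in Section 4.1 exist.*

*Proof.* Let $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor$. On $\mathbb Z_n\times\{0,1\}$, join $(x,0)$ to $(x,1)$ by $d_1$ edges and to $(x+1,1)$ by $d_2$ edges. For $\theta\in\frac{2\pi}n\mathbb Z$, write $(d_1+d_2e^{i\theta})/d=\lambda e^{i\varphi}$ with $\lambda\ge0$. Direct calculation shows that

$$\psi^\pm(x,0)=e^{ix\theta},\qquad\psi^\pm(x,1)=\pm e^{ix\theta-i\varphi}$$

are eigenvectors with eigenvalues $\pm\lambda$. As $n\to\infty$, these values of $\lambda$ become dense in $[(d_1-d_2)/d,1]\supseteq[\rho,1]$. Fix a sufficiently large $n$.

The fundamental group of this multigraph is free, hence residually finite. Choose a normal subgroup of finite index that avoids the finitely many nontrivial conjugacy classes represented by closed walks of length at most $2L$. The corresponding cover is finite, connected and $d$-regular, with girth greater than $2L$. Pull the eigenvectors back to it. ∎

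**Lemma B.4.** *Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$.*

*(i) $\|T^{-1}\|_{\rm op}\le e^{\pi^2/(4c)}$.*

*(ii) Suppose that, given the $\gamma_j^\pm$, the entries of $Z$ are independent and centered, with variance $O(1)$. Then, uniformly in $1\le i\le m$ and $p\in\{0,1\}$,*

$$\big\|\sigma_i^{-1}P^{\ell_i+p}(\xi+Z)-(T\Lambda^pg^p)_i\big\|=O(L^4B^{-2}).$$

*Proof.* The smallest eigenvalue of the Toeplitz matrix $T$ is at least the minimum of its symbol. By Poisson summation, the symbol is

$$\sum_{n\in\mathbb Z}e^{-cn^2+in\omega}=\sqrt{\pi/c}\sum_{n\in\mathbb Z}e^{-(\omega+2\pi n)^2/(4c)}\ge e^{-\pi^2/(4c)} .$$

This proves (i).

For (ii), the girth condition makes $(P^{2\ell})_{vv}$ equal to the return probability on the $d$-regular tree for $\ell\le L$. The walk on that tree has operator norm $\rho$ [14], so $\|P^\ell Z\|=O(\rho^\ell)$. Replacing $\lambda_j'$ by $\lambda_j$ in (4) changes $P^\ell\xi$ by at most $\sqrt m\,L^{-4}\cdot L\rho^L\le\rho^\ell$ in norm. Now apply (3). ∎

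**Lemma B.5.** *Let $g\sim\mathcal N(0,I_n)$ be observed through $K$ adaptively chosen linear measurements. Let $\Pi$ project onto the span of the chosen directions.*

*(i) If $K<n$, the conditional mean of $\operatorname{sign}\cos(L|g|^2)$ given the observations has absolute value at most $2L^{-1/2}$.*

*(ii) If $q$ is a unit vector and always $|\Pi q|\le R$, every guess of $\operatorname{sign}\langle q,g\rangle$ is correct with probability at most $\frac12+R$.*

*Proof.* Given the observations, $\Pi g$ is known and $(I-\Pi)g$ is standard Gaussian on $\ker\Pi$. This follows by induction, since each new direction is fixed once the past is given.

For (i), $|g|^2$ is conditionally a constant plus a $\chi^2_r$ variable with $r\ge1$. For $j\ge1$,

$$|\mathbb Ee^{ijL\chi_r^2}|=(1+4j^2L^2)^{-r/4}\le(2jL)^{-1/2}.\tag{8}$$

The Fourier series of $\operatorname{sign}\cos$ converges boundedly. Its cosine coefficients have modulus $4/(\pi j)$ for odd $j$ and vanish otherwise. The conditional mean is therefore at most

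$$\frac4\pi(2L)^{-1/2}\sum_{j\text{ odd}}j^{-3/2}\le2L^{-1/2}$$

in absolute value.

For (ii), we may assume $R\le1/2$. Put $V=\langle q,\Pi g\rangle$. Conditionally, $\langle q,g\rangle$ is normal with mean $V$ and variance $1-|\Pi q|^2$. Taking second moments gives $\mathbb EV^2=\mathbb E|\Pi q|^2\le R^2$. The accuracy is at most

$$\mathbb E\,\Phi\Big(\frac{|V|}{\sqrt{1-R^2}}\Big)\le\frac12+\frac R{\sqrt{2\pi(1-R^2)}}\le\frac12+R.\qquad∎$$

### B.3 Lower bounds

**Proof for Theorem 3.3(b).** Use the instance (5) with $c=\pi^2/(4\ln(B/L^5))$ and $k=2m$. Then $c\le1$ and $cL\to\infty$, and (2) gives $k=(1+o(1))K^*(B/L^5)$. Lemma B.4(i) gives $\|T^{-1}\|_{\rm op}\le BL^{-5}$.

Since $|z_j^\pm(u)|\le|\gamma_j^\pm|$, we have $\mathbb E\max_u|\xi_u|\le2mL^{-4}\le L^{-3}$. Thus $\Pr(\mathcal E^c)\le1/L$.

*Step 1: the dense mixture.* Given the $\gamma_j^\pm$, the labels are independent with means $\bar\xi_u$. Hence $X/\mu=\bar\xi+Z$, where $Z=y-\bar\xi+N/\mu$ satisfies the hypothesis of Lemma B.4(ii). For $p\in\{0,1\}$, define

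$$R_i^p=\frac{(P^{\ell_i+p}X)_v}{\mu\sigma_i},\qquad\hat g^p=\Lambda^{-p}T^{-1}R^p .$$

With $\hat g=(\hat g^0,\hat g^1)$, the score is

$$\phi=b_v\,L\cos\big(L\min\{|\hat g|^2,L\}\big).$$

The estimates in Lemma B.4, together with $\|P^\ell\bar\xi\|\le\|P^\ell\xi\|$, give

$$\|P^{\ell_i+p}X\|/(\mu\sigma_i)\le\sqrt m+o(1)\le\sqrt L .$$

So $R_i^p$ is $H_{\ell_i+p}(v)$ times a constant of size at most $\sqrt L$. The score is $2L^{5/2}$-Lipschitz in $\hat g$. Its sensitivity is therefore at most

$$k\cdot\sqrt L\cdot\rho^{-1}BL^{-5}\cdot2L^{5/2}\le B .$$

By Lemma B.4(ii),

$$\|(\hat g-g)\mathbf 1_{\mathcal E}\|=O\big(BL^{-5}\sqrt k\,L^4B^{-2}\big)=O(L^{-6}).$$

Also $\mathbb E|g(v)|^2=k=o(L)$. So, with probability $1-o(1)$, both $|\hat g-g(v)|\le L^{-3}$ and $|g(v)|^2\le L$ hold. Since $y_vb_v=s_v$, on this event

$$y_v\phi\ge L\,\big|\cos(L|g(v)|^2)\big|-2L^{-1/2}.$$

By (8), $L|g(v)|^2$ modulo $2\pi$ converges in law to the uniform distribution. Hence $\mathcal L^1(\phi)\to0$.

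*Step 2: decoupling the labels from the field.* Fix $v$. Let

$$y_u'=\operatorname{sign}U_u,\qquad X'=\mu(\xi+y')+N,\qquad\Delta=y-y'-\bar\xi .$$

Given the $\gamma_j^\pm$, the entries of $\Delta$ are independent and centered. The conditional probability of $y_u\ne y_u'$ is $|\bar\xi_u|/2$, so each entry has variance at most $2L^{-2}$.

Let $\Pi_v$ be the Euclidean projection onto $\operatorname{span}\{P^\ell\mathbf 1_v:0\le\ell\le L\}$. All the values $H_\ell(v)$ are fixed linear functions of $\Pi_vX$. Since $\Pi_v$ has rank at most $L+1$,

$$\mathbb E|\Pi_v\Delta|^2\le2(L+1)L^{-2}.$$

Condition on the $\gamma_j^\pm$ and all the $U_u$. On $\mathcal E$, the vectors $\Pi_vX$ and $\Pi_vX'$ are Gaussian with covariance $\Pi_v$, and their means differ by $\mu\Pi_v\Delta$. Their total variation distance is at most $\mu|\Pi_v\Delta|$. Adding the probabilities of $\mathcal E^c$ and of $y_v\ne y_v'$, the laws of

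$$(y_v,\;b_v,\;\Pi_vX)\qquad\text{and}\qquad(y_v',\;y_v's_v,\;\Pi_vX')$$

differ by $O(L^{-1/2})$ in total variation. It suffices to bound accuracy under the second law, keeping the same normalizing constants.

*Step 3: one direction stays hidden.* For $\beta\in\{\pm1\}$, let $\hat y_\beta$ be the output of a Top-$(k-1)$ predictor on $X'$ when its side bit is set to $\beta$. Its actual accuracy is

$$\sum_{\beta=\pm1}\mathbb E\Big[\mathbf 1\{\hat y_\beta=y_v'\}\,\frac{1+\beta y_v's_v}2\Big].$$

Fix $\beta$, and condition on $y'$, $N$ and the predictor's randomness. These are independent of $g(v)$. By (4), the run now makes at most $k-1$ adaptive linear measurements of $g(v)\sim\mathcal N(0,I_k)$. Lemma B.5(i) bounds the accuracy by

$$\frac12\sum_{\beta=\pm1}\Pr(\hat y_\beta=y_v')+2L^{-1/2}.$$

Finally, $\hat y_\beta$ is a function of $\xi$, $\mu y'+N$ and independent randomness. Among these, only the coordinate $\mu y_v'+N_v$ depends on the uniform sign $y_v'$, and everything else is independent of $(y'_v,N_v)$. Thus $\Pr(\hat y_\beta=y_v')\le\Phi(\mu)$. ∎

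**Proof for Theorem 4.1.** For (a), put $q=m^{-1/2}((-1)^j)_{j\le m}$, so that $y_v=\operatorname{sign}\langle q,g^0(v)\rangle$.

*The ensemble.* Let $T_i$ be row $i$ of $T$, and put $t_i=T_i/|T_i|$ and $\Sigma=\operatorname{diag}(|T_i|^2)$. Since $|T_i|\ge1$, Lemma B.4(ii) gives $\|H_{\ell_i}-\langle t_i,g^0\rangle\|=O(L^{-8})$. The least-squares coefficient is therefore $\sqrt{2/\pi}\,\langle t_i,q\rangle+O(L^{-8})$. Up to $o(1)$ in norm, the sum of the experts is

$$\sqrt{2/\pi}\;\langle T\Sigma^{-1}Tq,\;g^0\rangle .$$

Let $\kappa_1=\sum_{n\in\mathbb Z}(-1)^ne^{-n^2}>0$ and $\kappa_2=\sum_{n\in\mathbb Z}e^{-2n^2}$. Truncating these sums to row $i$ changes them by $O(e^{-i^2}+e^{-(m+1-i)^2})$. Hence $|Tq-\kappa_1q|$ and $|\Sigma^{-1}q-\kappa_2^{-1}q|$ are both $O(m^{-1/2})$.

The matrices $T$ and $\Sigma^{-1}$ have bounded norms. So the sum of the experts is $\sqrt{2/\pi}\,\kappa_1^2\kappa_2^{-1}\langle q,g^0\rangle+o(1)$ in norm. Its sign equals $y_v$ with probability $1-o(1)$.

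*Sparse predictors.* We may assume $1\le K<m$. Reveal $N$ and $g^1(v)$, which are independent of $g^0(v)$. Odd depths then add nothing, and an even depth $\ell$ measures $g^0(v)$ in the direction $(w_j(\lambda_j')^\ell)_j$.

First suppose that $\lambda_j'=\lambda_j$. A combination of $K$ such directions is the restriction to $\{1,\dots,m\}$ of a function

$$f(x)=e^{-x^2}\sum_{r=1}^Ka_re^{\beta_rx}.$$

The function $e^{x^2}(f(x+1)-f(x))$ is a sum of at most $2K$ real exponentials. By Rolle's theorem, it vanishes identically or has at most $2K-1$ real zeros. Thus $\{1,\dots,m\}$ splits into at most $2K$ intervals on each of which the sequence $f(j)$ is monotone.

An alternating sum of a monotone sequence is at most twice the largest absolute value of its terms. By Cauchy–Schwarz over the intervals,

$$|\langle f,q\rangle|\le\sqrt{8K/m}\,\Big(\sum_{j=1}^mf(j)^2\Big)^{1/2}.$$

So $|\Pi q|\le\sqrt{8K/m}$ for every choice of at most $K$ depths.

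The directions for fewer than $m$ distinct even depths are linearly independent, by the same count of zeros. Each $\Pi$ is therefore continuous in the eigenvalues. There are finitely many sets of depths, so a small enough tolerance in Lemma B.3 ensures $|\Pi q|\le3\sqrt{K/m}$ for all of them and all $K$ at once. Lemma B.5(ii) completes (a).

For (b), the $H_\ell(v)=X_{v+\ell}$ are independent standard normals. By symmetry, all least-squares coefficients are equal and positive, so the ensemble is correct almost surely. With $q=(L+1)^{-1/2}(1,\dots,1)$, any $K$ depths give $|\Pi q|^2\le K/(L+1)$. Lemma B.5(ii) applies again. ∎
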